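# Separation-Free Lipschitz and Straightness Bounds for Mode-Coupled Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (CVPR 2026) bound the straightness, length and Lipschitz constant of flow matching with a mixture source and a mode coupling. They assume that the modes are affine copies of one shape on separated convex supports. We prove versions of all three bounds with no separation.

With Student-t source components, and modes with enough finite moments, the velocity field obeys a global Lipschitz bound that does not depend on the positions of the modes. For $m$ equally weighted translates of a ball or a cube in $\mathbb R^d$, the bound is $O((d+\log m)/(1-t))$. This is optimal at every $t<1$, in the worst case over positions, among all positive $C^1$ source shapes that vanish at infinity. Gaussian components admit no such bound.

The length bound survives overlap unchanged. For modes and sources of finite entropy, the straightness bound survives up to an explicit factor. For log-concave shapes this factor is an absolute constant, whatever the number of modes.

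## 1. Introduction

Mixture-Modeling Flow Matching (MM-FM) [1] fits a mixture to the data and pairs each data point with noise from its own component. Its main guarantee [1, Theorem 3.1] compares the resulting flow with the flow of a single normalized mode. The proof requires separated supports, so that the flow splits into $m$ flows that never meet. This excludes overlapping modes and all sources of full support, including the Gaussian mixtures used in practice.

The Lipschitz bound does depend on this restriction. Take two equally weighted unit Gaussian components at $\pm a$ on the line. The initial velocity is $u_0(x)=a\tanh(ax)-x$, so $u_0'(0)=a^2-1$, whereas a single mode has Lipschitz constant $1$. Moving the modes apart makes the field worse. This raises the question of whether any source gives a bound for all positions of the modes, and how small that bound can be.

Our contributions are as follows.

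- **A global Lipschitz bound.** Student-t components give an explicit bound that is uniform in the positions. The modes may overlap and have different shapes, provided they satisfy a moment condition (Theorem 3.1).
- **A matching lower bound.** For every $C^1$ source shape that vanishes at infinity, the worst case over positions is at least $(d+\log m)/45$ at time zero. It is infinite if the source has all moments. For positive sources and bounded modes the bound extends to all times (Theorem 3.2).
- **Trajectory bounds that do not involve $m$.** The length bound needs no separation, and the straightness bound loses a factor that depends only on entropy per coordinate (Theorem 3.3).
- **A substitute for Gaussian sources.** For translates of one sub-Gaussian shape with Lipschitz velocity and score, changing the field on a set of probability $\delta$ restores the Lipschitz bound up to a factor logarithmic in $m/\delta$ (Theorem 3.5).

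## 2. Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B(y,\delta)$ for a closed ball. A law is *isotropic* if it has mean zero and identity covariance.

### 2.1. Flow matching

Let $(Z_0,Z_1)\sim\pi$ be a coupling with finite second moments. Following [2, 3], set
$$Z_t=(1-t)Z_0+tZ_1,\qquad u_t(x)=\mathbb E[Z_1-Z_0\mid Z_t=x].$$
A *flow* is a random absolutely continuous curve with $\dot X_t=u_t(X_t)$ for almost every $t$ and $X_t\sim Z_t$ for every $t$. One always exists. Indeed, a weakly continuous solution of the continuity equation with square-integrable velocity is the family of marginals of such a curve [4, Theorem 8.2.1]. If there are several flows, our results hold for each. Define
$$\mathcal E=\mathbb E\int_0^1|\dot X_t|^2dt,\qquad \mathrm{Len}=\mathbb E\int_0^1|\dot X_t|\,dt,\qquad \mathrm{Straightness}=\mathcal E-\mathbb E|X_1-X_0|^2 .$$
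As in [1], $\mathrm{Lip}(u_t)$ is the supremum of $\|\nabla u_t\|$ over the region where $Z_t$ has positive density. For a positive source it is the usual Lipschitz constant on $\mathbb R^d$.

### 2.2. Mode coupling

**Assumption 1.** We are given weights $c_k>0$ summing to one, centres $\mu_k\in\mathbb R^d$, and positive definite matrices $\Sigma_k$ with square roots $A_k$, for $k\in[m]$. The source shape $\tilde p$ is an isotropic density, and the mode shapes $\tilde q_1,\dots,\tilde q_m$ are isotropic laws. Draw $K$ with $\mathbb P(K=k)=c_k$, then $Y\sim\tilde q_K$, and independently $\xi\sim\tilde p$. The mode coupling $\pi_{\rm mode}$ is the law of
$$(Z_0,Z_1)=(\mu_K+A_K\xi,\ \mu_K+A_KY),$$
and its marginals are $p$ and $q$.

Nothing is assumed about the centres or the supports. Any target with any hard or soft assignment rule has this form, provided the classes have finite, nonsingular covariances: take $c_k,\mu_k,\Sigma_k$ to be the class probabilities, means and covariances.

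Let $\tilde Z_t=(1-t)\xi+tY$, and let $\tilde u^{(k)}_t$ be the velocity of the independent coupling $\pi_{\rm ind}$ of $\tilde p$ and $\tilde q_k$. We drop the index $k$ when all shapes agree.

In [1], all shapes agree, $\tilde p$ and $\tilde q$ live on a convex set $\Omega$, the sets $\mu_k+A_k\Omega$ are well separated, and $\tilde u_t$ is Lipschitz. Their coupling then coincides with the one above [1, Lemma 6.1], and [1, Theorem 3.1] asserts that
$$\mathrm{Straightness}(p,q;\pi_{\rm mode})\le\Big(\sum_kc_k\|\Sigma_k\|\Big)\mathrm{Straightness}(\tilde p,\tilde q;\pi_{\rm ind}),\tag{2.1}$$
$$\mathrm{Len}(p,q;\pi_{\rm mode})\le\Big(\sum_kc_k\|A_k\|\Big)\mathrm{Len}(\tilde p,\tilde q;\pi_{\rm ind}),\tag{2.2}$$
$$\mathrm{Lip}(u_t)\le \mathrm{Lip}(\tilde u_t).\tag{2.3}$$
For anisotropic $\Sigma_k$, inequality (2.3) needs an additional condition-number factor; see Section 5.

### 2.3. Related work

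**Mixture sources.** Hertrich, Chambolle and Delon [5] study affine invariance and mixture formulas for rectified flows. Rapakoulias et al. [6] bound the energy of a mixture of flows by Jensen's inequality, a step that we reuse. Ducotterd, El Rawas and Unser [7] interpret soft mode coupling as guidance.

**Regularity of the velocity.** For Gaussian noise, global Lipschitz estimates are known under conditions on the whole target [8, 9]. For Gaussian mixtures, the estimate in [8] grows with the squared radius of the set of centres. Guan, Balasubramanian and Ma [10] showed that a Student-t source gives a Lipschitz velocity for targets with polynomial tail bounds. Zhou et al. [11] analyse Euler sampling from general sources.

## 3. Main Results

### 3.1. The Lipschitz constant

Anisotropy and imbalance are measured by
$$\chi=\max_{j,k}\|A_j\|\,\|A_k^{-1}\|,\qquad a_k=\frac{c_k}{\det A_k},\qquad W=\frac{\sum_ka_k}{\min_ka_k}.$$
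For equal weights and $\Sigma_k=I$, we have $\chi=1$ and $W=m$. For $\alpha>d+2$, the isotropic Student-t density with $\alpha-d$ degrees of freedom is
$$\tilde p_\alpha(\xi)\propto(r^2+|\xi|^2)^{-\alpha/2},\qquad r^2=\alpha-d-2 .$$

Call the mode shapes *$M$-homogeneous*, where $M\ge1$, if
$$\tilde q_j(B(z,\lambda\delta))\le M\lambda^d\,\tilde q_k(B(y,\delta))\tag{3.1}$$
for all $j,k$, all $z\in\mathbb R^d$, $y\in\operatorname{supp}\tilde q_k$, $\delta>0$ and $\lambda\ge1$. Uniform laws on convex bodies are examples (Lemma 4.4).

**Theorem 3.1.** *Under Assumption 1, let $\tilde p=\tilde p_\alpha$. The following hold for all centres and all $t\in[0,1)$.*

1. *If $\alpha\ge4(d+1)+2\log W$ and $\int|y|^{2\alpha}d\tilde q_k\le R^{2\alpha}$ for all $k$, then*
$$\mathrm{Lip}(u_t)\le44\chi\left(\frac{\alpha}{1-t}+\frac{2R^2}{(1-t)^3}\right).$$
2. *If the mode shapes are $M$-homogeneous and supported in $B(0,R)$, and $\alpha\ge4(d+1)+2\log(WM)$, then*
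$$\mathrm{Lip}(u_t)\le\frac{\chi\,(12\alpha+R\sqrt{2\alpha})}{1-t}\le\chi\,(12\alpha+R\sqrt{2\alpha})\min_k\mathrm{Lip}(\tilde u_t^{(k)}).$$

Here $R$ is the size of one normalized mode, not of the whole target. Lipschitz continuity of the single-mode fields is not assumed. The proof also does not use isotropy of the $\tilde q_k$, so the theorem allows the fitted means and covariances to be inexact.

The next result shows that heavy tails and both terms in $d+\log m$ are necessary.

**Theorem 3.2.** *Under Assumption 1, let $m\ge2$, $c_k=1/m$, $\Sigma_k=I$ and $\tilde q_k=\tilde q$. Let $\tilde p$ be a $C^1$ density that tends to zero at infinity. Fix $t\in[0,1)$. If $t>0$, assume also that $\tilde p$ is positive and $\tilde q$ has bounded support. Then*
$$\sup_{\mu_1,\dots,\mu_m}\mathrm{Lip}(u_t)\ge\frac{d+\log m}{45(1-t)} .$$
*If $\tilde p$ has finite moments of all orders, the supremum is infinite.*

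The source shape need not be symmetric, and it may depend on $d,m,t$ and $\tilde q$.

### 3.2. Straightness and length

For an isotropic law $\nu$ with differential entropy $h(\nu)$, let $N(\nu)=e^{2h(\nu)/d}/(2\pi e)\in[0,1]$ be its entropy power. We set $N(\nu)=0$ if $\nu$ has no density.

**Theorem 3.3.** *Under Assumption 1,*
$$\mathrm{Len}(p,q;\pi_{\rm mode})\le\sum_kc_k\|A_k\|\,\mathrm{Len}(\tilde p,\tilde q_k;\pi_{\rm ind}).$$
*If $\eta:=N(\tilde p)\min_kN(\tilde q_k)>0$, then also*
$$\mathrm{Straightness}(p,q;\pi_{\rm mode})\le\Big(1+\frac{2\pi(1-\eta)}{\eta^2}\Big)\sum_kc_k\|\Sigma_k\|\,\mathrm{Straightness}(\tilde p,\tilde q_k;\pi_{\rm ind}).$$

The factor equals $1$ for Gaussian shapes. By the slicing theorem of Klartag and Lehec [12], in the equivalent form due to Ball [13], every isotropic log-concave density is bounded by $C^d$ for an absolute constant $C$. Its entropy power is therefore at least $1/(2\pi eC^2)$. Also $N(\tilde p_\alpha)\ge1-2/(\alpha-d)$ by Lemma 4.4.

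Consequently, (2.1) holds up to an absolute constant for any number of overlapping log-concave modes. The source shape may be log-concave or any Student source from Theorem 3.1.

**Corollary 3.4.** *Let $m\ge2$, $c_k=1/m$, $\Sigma_k=I$ and $\tilde q_k=\tilde q$. Let the infima below range over positive isotropic $C^1$ densities that vanish at infinity, and let $\asymp$ hide absolute constants.*

1. *If $\tilde q$ is the isotropic uniform law on a ball or a cube, then for every $t\in[0,1)$,*
$$\inf_{\tilde p}\ \sup_{\mu_1,\dots,\mu_m}\mathrm{Lip}(u_t)\asymp\frac{d+\log m}{1-t}.$$
2. *If $\tilde q$ is standard Gaussian, then*
$$\inf_{\tilde p}\ \sup_{\mu_1,\dots,\mu_m}\ \sup_{0\le t\le1/2}\mathrm{Lip}(u_t)\asymp d+\log m .$$

*In each case, a single Student source attains the upper bound at all these times. The same source satisfies (2.2), and satisfies (2.1) up to an absolute factor.*

### 3.3. Gaussian sources

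Theorem 3.2 rules out a uniform global bound for Gaussian components. In the following setting, the obstruction is confined to a set of small probability.

**Theorem 3.5.** *Under Assumption 1, let $\Sigma_k=I$ and $\tilde q_k=\tilde q$, with arbitrary weights and centres. Fix $t\in[0,1)$ and suppose that:*

- *$\tilde u_t$ is Lipschitz;*
- *$\tilde Z_t$ has a positive $C^1$ density $\rho$, and $\nabla\log\rho$ is $\beta$-Lipschitz;*
- *$\mathbb E\exp(\langle\tilde Z_t,e\rangle^2/b^2)\le2$ for every unit vector $e$.*

*Then for every $\delta\in(0,1)$ there is a field $v:\mathbb R^d\to\mathbb R^d$ such that*
$$\mathbb P\big(v(Z_t)=u_t(Z_t)\big)\ge1-\delta,\qquad \mathrm{Lip}(v)\le\Big(4+5\beta b^2\log\frac{2m}{\delta}\Big)\mathrm{Lip}(\tilde u_t).$$

For a Gaussian source, $\nabla\log\rho(z)=(t\tilde u_t(z)-z)/(1-t)$, so the second hypothesis follows from the first. If the modes are Gaussian too, one can take $\beta b^2=8/3$ for every $d$ and $t$.

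## 4. Proofs

Throughout, $\varepsilon=1-t$. Our first lemma takes the place of the decomposition into disjoint flows.

**Lemma 4.1.** *Under Assumption 1, $u_t(Z_t)=\mathbb E[A_K\tilde u^{(K)}_t(\tilde Z_t)\mid Z_t]$. In particular, if $\Sigma_k=I$, $\tilde q_k=\tilde q$ and $\rho$ is the density of $\tilde Z_t$, then*
$$u_t(x)=\sum_kw_k(x)\,\tilde u_t(x-\mu_k),\qquad w_k(x)=\frac{c_k\rho(x-\mu_k)}{\sum_jc_j\rho(x-\mu_j)}.\tag{4.1}$$

*Proof.* Since $Z_t=\mu_K+A_K\tilde Z_t$, the pairs $(K,Z_t)$ and $(K,\tilde Z_t)$ determine each other. Hence $\mathbb E[Z_1-Z_0\mid K,Z_t]=A_K\tilde u_t^{(K)}(\tilde Z_t)$. The tower property gives the first claim, and Bayes' rule gives the second. □

The second lemma reduces the Jacobian to a ratio of distances, in which the separation of the modes will cancel. Fix $x\in\mathbb R^d$ and $t<1$, and put
$$z_k=A_k^{-1}(x-\mu_k),\qquad \ell(k,y)=\big(\varepsilon^2r^2+|z_k-ty|^2\big)^{1/2}.$$
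Let $P$ be the probability law on pairs $(k,y)$ proportional to $a_k\,\tilde q_k(dy)$. Each label has $P$-probability at least $1/W$. Define
$$dP_x=\mathcal Z^{-1}\ell^{-\alpha}\,dP,\qquad \mathcal Z=\int\ell^{-\alpha}dP,$$
and write $\|\cdot\|_s$ for the norm of $L^s(P_x)$.

**Lemma 4.2.** *If $\tilde p=\tilde p_\alpha$, then*
$$\varepsilon\|\nabla u_t(x)\|\le1+\chi\alpha\left(\frac{\|Y\|_2}{r}+\|\ell\|_2\,\|1/\ell\|_2\right).$$

*Proof.* Given $(K,Y)=(k,y)$, the density of $Z_t$ at $x$ is $\tilde p_\alpha(\xi)/(\varepsilon^d\det A_k)$, where $\xi=(z_k-ty)/\varepsilon$. Thus $P_x$ is the law of $(K,Y)$ given $Z_t=x$, and
$$\varepsilon u_t(x)=\mathbb E_{P_x}[Z_1]-x.$$
The gradient in $x$ of the log-likelihood is $S/\varepsilon$, where $S=A_K^{-1}\nabla\log\tilde p_\alpha(\xi)$. We may differentiate under the integral, because $\tilde p_\alpha$ and its gradient are bounded and $Y$ is integrable. Since $Z_1=x+\varepsilon V$ with $V=A_K(Y-\xi)$, we obtain
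$$\varepsilon\nabla u_t(x)=\operatorname{Cov}_{P_x}(V,S)-I.$$
By Cauchy–Schwarz, $\|\operatorname{Cov}_{P_x}(V,S)\|\le\|V\|_2\|S\|_2$. Moreover,
$$|\xi|\le\frac{\ell}{\varepsilon},\qquad |\nabla\log\tilde p_\alpha(\xi)|=\frac{\alpha|\xi|}{r^2+|\xi|^2}\le\frac{\alpha\varepsilon}{\ell}.$$
Therefore $\|V\|_2\|S\|_2\le\chi\alpha\,(\|Y\|_2+\|\ell\|_2/\varepsilon)\,\|\varepsilon/\ell\|_2$. The claim follows because $\varepsilon/\ell\le1/r$. □

**Proof of Theorem 3.1.** In both parts we have $\alpha\ge8$, $r^2\ge\alpha/2$ and $W\le e^{\alpha/2}$.

*Part 1.* Let $H=\varepsilon r+\min_k|z_k|+R$. Under $P$, conditionally on a label attaining this minimum, the mean of $\ell$ is at most $H$. Jensen's inequality gives $\mathcal Z\ge W^{-1}H^{-\alpha}$, so
$$\frac{dP_x}{dP}\le\Big(\frac{\sqrt e\,H}{\ell}\Big)^\alpha.\tag{4.2}$$
In particular, $\|\ell\|_2\le\|\ell\|_\alpha\le\sqrt e\,H$.

To bound $1/\ell$, set
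$$T=2+\frac{R+|Y|}{\varepsilon r},\qquad\tau=2+\frac{2R}{\varepsilon r}.$$
Since $\varepsilon r\le\ell$ and $\min_k|z_k|\le|z_K|\le\ell+|Y|$, we have
$$H\le2\ell+R+|Y|\le T\ell.$$
By (4.2) and Minkowski's inequality in $L^{2\alpha}(P)$,
$$\int T^\alpha dP_x\le e^{\alpha/2}\int T^{2\alpha}dP\le e^{\alpha/2}\tau^{2\alpha}.$$
Hence $\|T\|_2\le\sqrt e\,\tau^2$. Now $1/\ell\le T/H$ and $|Y|/r\le T$, so
$$\frac{\|Y\|_2}{r}+\|\ell\|_2\|1/\ell\|_2\le2e\tau^2 .$$
The quantity $H$, which carries all dependence on $x$ and the centres, has cancelled. Finally, $\alpha\tau^2\le8(\alpha+2R^2/\varepsilon^2)$, and Lemma 4.2 yields
$$\varepsilon\|\nabla u_t(x)\|\le1+16e\chi\Big(\alpha+\frac{2R^2}{\varepsilon^2}\Big)\le44\chi\Big(\alpha+\frac{2R^2}{\varepsilon^2}\Big).$$

*Part 2.* Let $\ell_*>0$ be the minimum of $\ell$ on the support of $P$, attained at $(k_*,y_*)$. For $t>0$, put $\kappa=\tilde q_{k_*}(B(y_*,\ell_*/t))>0$. Then
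$$P(\ell\le2\ell_*)\ge\frac{\kappa}{W},\qquad P(\ell\le\lambda\ell_*)\le M\lambda^d\kappa\quad(\lambda\ge1).$$
The first inequality holds because $\ell$ is $t$-Lipschitz in $y$. The second follows from (3.1), since $\ell(k,y)\le\lambda\ell_*$ forces $y\in B(z_k/t,\lambda\ell_*/t)$. For $t=0$, both hold with $\kappa=1$.

The first inequality gives $\mathcal Z\ge(\kappa/W)(2\ell_*)^{-\alpha}$. The second, together with $\alpha\ge4d$, gives
$$\int\Big(\frac{\ell_*}{\ell}\Big)^{\alpha/2}dP=\frac\alpha2\int_1^\infty\lambda^{-\alpha/2-1}P(\ell\le\lambda\ell_*)\,d\lambda\le\frac{\alpha M\kappa}{\alpha-2d}\le2M\kappa .$$
Dividing, we get $\int(\ell/\ell_*)^{\alpha/2}dP_x\le2^{\alpha+1}WM$. Hence
$$\|\ell\|_2\|1/\ell\|_2\le\|\ell/\ell_*\|_{\alpha/2}\le4(2WM)^{2/\alpha}\le4e.$$
Lemma 4.2 now gives
$$\varepsilon\|\nabla u_t(x)\|\le1+\chi\alpha(R/r+4e)\le\chi(12\alpha+R\sqrt{2\alpha}).$$

For the last inequality of the theorem, note that $\varepsilon\tilde u_t^{(k)}(z)+z$ is a conditional mean of $Y$. It is therefore bounded on $\mathbb R^d$. Letting $|z|\to\infty$ shows that $\mathrm{Lip}(\tilde u_t^{(k)})\ge1/\varepsilon$. □

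**Proof of Theorem 3.2.** Let $\Lambda=\varepsilon\sup_\mu\mathrm{Lip}(u_t)$ and suppose that $\Lambda<\infty$. The density $\rho$ of $\tilde Z_t$ is $C^1$ and vanishes at infinity, and it is positive if $t>0$. On $U=\{\rho>0\}$, put $\varphi=\log\rho$ and $s=\nabla\varphi$.

The field $\tilde u_t$ is $C^1$ on $U$ and satisfies
$$|\varepsilon\tilde u_t(z)+z|\le R_0,\tag{4.3}$$
where $R_0=0$ if $t=0$, and $\operatorname{supp}\tilde q\subset B(0,R_0)$ otherwise. Taking all centres equal shows that $\varepsilon\|\nabla\tilde u_t\|\le\Lambda$ on $U$. Together with (4.3), this gives $\Lambda\ge1$.

*Step 1: distant points of comparable density have similar scores.* We claim that for distinct $y,z\in U$,
$$0\le\varphi(y)-\varphi(z)\le\log m,\quad|y-z|\ge20R_0\quad\Longrightarrow\quad|s(y)-s(z)|\le\frac{10\Lambda}{|y-z|}.\tag{4.4}$$

Consider the odds $o_j=j\rho(y)/((m-j)\rho(z))$ for $1\le j<m$. They satisfy $o_1\le2$, $o_{m-1}\ge1$ and $o_{j+1}\le4o_j$. Hence some $o_j$ lies in $[1/2,2]$.

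Place $j$ centres at $-y$ and the others at $-z$. With $w=o_j/(1+o_j)$, differentiating (4.1) at the origin gives
$$\nabla u_t(0)=w\nabla\tilde u_t(y)+(1-w)\nabla\tilde u_t(z)+w(1-w)\big(\tilde u_t(y)-\tilde u_t(z)\big)\big(s(y)-s(z)\big)^{\!\top}.$$
(This Jacobian is continuous in the centres, so requiring distinct centres would change nothing.) Since $w(1-w)\ge2/9$, we obtain
$$\varepsilon|\tilde u_t(y)-\tilde u_t(z)|\,|s(y)-s(z)|\le9\Lambda.$$
By (4.3), $\varepsilon|\tilde u_t(y)-\tilde u_t(z)|\ge|y-z|-2R_0\ge0.9|y-z|$. This proves (4.4).

*Step 2: the score is small on the boundary of a large superlevel set.* Let $E_\lambda=\{\rho\ge e^\lambda\}$, a compact set, and let $D(\lambda)$ be its diameter. Choose $\lambda_0<\max\varphi-\log m$ with $D(\lambda_0)\ge40R_0$. This is possible because either $R_0=0$ or $\rho$ is positive.

Fix $\lambda\le\lambda_0$. Take $y_0,z_0\in E_\lambda$ with $|y_0-z_0|=D(\lambda)>0$, and let $n=(y_0-z_0)/D(\lambda)$. Neither point is interior to $E_\lambda$, so $\varphi(y_0)=\varphi(z_0)=\lambda$.

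If $\langle v,n\rangle>0$, moving from $y_0$ in direction $v$ increases the distance to $z_0$ and so leaves $E_\lambda$. Thus $\langle s(y_0),v\rangle\le0$ for all such $v$, and $s(y_0)$ is a nonpositive multiple of $n$. Likewise, $s(z_0)$ is a nonnegative multiple of $n$. By (4.4),
$$|s(y_0)|+|s(z_0)|=|s(y_0)-s(z_0)|\le\frac{10\Lambda}{D(\lambda)}.$$
Every point is at distance at least $D(\lambda)/2\ge20R_0$ from $y_0$ or from $z_0$. A second use of (4.4) therefore gives
$$|s(y)|\le\frac{30\Lambda}{D(\lambda)}\qquad\text{whenever }\lambda\le\lambda_0\text{ and }\lambda\le\varphi(y)\le\lambda+\log m.\tag{4.5}$$

*Step 3: the term $\log m$.* Let $y_1$ maximize $\rho$. The segment from $y_1$ to $y_0$ has length at most $D(\lambda)$. It contains a subsegment on which $\varphi$ passes from $\lambda+\log m$ to $\lambda$ while staying between these values. Integrating (4.5) along it gives $\log m\le30\Lambda$.

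*Step 4: the term $d$.* Let $\lambda\le\lambda_0$ and $y\in U\setminus E_\lambda$. Applying (4.5) at level $\varphi(y)$ gives
$$|s(y)|\le\frac{30\Lambda}{D(\varphi(y))}\le\frac{30\Lambda}{D(\lambda)}.\tag{4.6}$$
Along a segment, after its last exit from $E_\lambda$, the function $\varphi$ decreases at most at this rate. In particular, $\rho$ cannot reach zero. Hence for every $\tau>0$,
$$E_{\lambda-\tau}\supset E_\lambda+B\Big(0,\frac{\tau D(\lambda)}{30\Lambda}\Big).\tag{4.7}$$

We use the Brunn–Minkowski inequality, which says that $\operatorname{vol}^{1/d}$ is superadditive under sums of nonempty compact sets. We also use the isodiametric inequality $\operatorname{vol}(E_\lambda)\le\operatorname{vol}B(0,D(\lambda)/2)$. Together they give
$$\operatorname{vol}(E_{\lambda-\tau})\ge\Big(1+\frac{\tau}{15\Lambda}\Big)^d\operatorname{vol}(E_\lambda).$$
On the other hand, $\operatorname{vol}(E_\lambda)\le e^{-\lambda}$ because $\int\rho=1$, and $\operatorname{vol}(E_{\lambda_0})>0$. Iterating from $\lambda_0$ shows that $d\log(1+\tau/(15\Lambda))\le\tau$. Letting $\tau\downarrow0$ gives $d\le15\Lambda$. With Step 3, we obtain $d+\log m\le45\Lambda$.

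*Step 5: tails.* By (4.7), $U=\mathbb R^d$. For $y\notin E_{\lambda_0}$, both $y$ and $y_1$ belong to $E_{\varphi(y)}$. So (4.6) gives $|s(y)|\le30\Lambda/|y-y_1|$. Integrating along rays from $y_1$ yields
$$\rho(y)\ge c\,|y-y_1|^{-30\Lambda}$$
outside a ball, for some $c>0$. Thus $\tilde Z_t$ has an infinite moment. Since $tY$ is bounded, so does $\tilde p$. □

**Proof of Theorem 3.3.** For $n\in\{1,2\}$, Lemma 4.1 and Jensen's inequality give
$$\mathbb E|u_t(Z_t)|^n\le\sum_kc_k\|A_k\|^n\,\mathbb E\big[|\tilde u_t^{(k)}(\tilde Z_t)|^n\,\big|\,K=k\big].$$
A flow has the same marginals as its interpolation. Integrating in $t$ with $n=1$ therefore proves the length bound. With $n=2$ we obtain
$$\mathrm{Straightness}(p,q;\pi_{\rm mode})\le\mathcal E(p,q;\pi_{\rm mode})\le\sum_kc_k\|\Sigma_k\|\,\mathcal E(\tilde p,\tilde q_k;\pi_{\rm ind}).$$
Applying Lemma 4.3 to each term proves the straightness bound. □

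**Proof of Corollary 3.4.** The lower bounds follow from Theorem 3.2, used at $t=0$ in the Gaussian case. For the upper bounds, note that $\chi=1$ and $W=m$.

For the ball and the cube, Lemma 4.4 gives $R=O(\sqrt d)$ and $\log M=O(d)$. Part 2 of Theorem 3.1 then applies with $\alpha=O(d+\log m)$.

For the Gaussian, take $\alpha=\lceil4(d+1)+2\log m\rceil$. Then
$$\mathbb E|Y|^{2\alpha}=\prod_{i=0}^{\alpha-1}(d+2i)\le(3\alpha)^\alpha,$$
so Part 1 applies with $R^2=3\alpha$.

All three shapes are log-concave, so the last assertion follows from Theorem 3.3 and the discussion after it. □

**Proof of Theorem 3.5.** Put $L=\mathrm{Lip}(\tilde u_t)$ and $\lambda=\log(2m/\delta)$. Define
$$F_k(x)=\max_{j:\,\mu_j\ne\mu_k}\frac{|\langle x-\mu_k,\mu_j-\mu_k\rangle|}{|\mu_j-\mu_k|},$$
where an empty maximum is $0$. The third hypothesis gives $\mathbb E\exp(F_K(Z_t)^2/b^2)\le2m$. By Markov's inequality, $Z_t$ lies with probability at least $1-\delta$ in
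$$G=\Big\{x:\sum_kw_k(x)e^{F_k(x)^2/b^2}\le e^\lambda\Big\}.$$
On $G$, Jensen's inequality gives $\sum_kw_kF_k^2\le b^2\lambda$.

Fix $x,y\in G$. Let $P_{kj}=w_k(x)w_j(y)$ and $\Delta^2=\sum_{k,j}P_{kj}|\mu_k-\mu_j|^2$. Projecting onto the direction of $\mu_j-\mu_k$ gives
$$|\mu_j-\mu_k|\le F_k(x)+|x-y|+F_j(y).$$
Hence $\Delta\le2b\sqrt\lambda+|x-y|$.

Write $g_k=\tilde u_t(y-\mu_k)$. By (4.1), $|u_t(x)-u_t(y)|\le L|x-y|+|J|$, where
$$J=\sum_{k,j}P_{kj}(g_k-g_j)=\frac12\sum_{k,j}(P_{kj}-P_{jk})(g_k-g_j).$$
If $|x-y|\ge b\sqrt\lambda$, the first expression gives $|J|\le L\Delta\le3L|x-y|$.

Otherwise $\Delta\le3b\sqrt\lambda$, and we use the second expression. The quantity $\log(P_{kj}/P_{jk})$ is a mixed second difference of $\log\rho$, so its absolute value is at most $\beta|x-y||\mu_k-\mu_j|$. Since $|a-a'|\le\frac12(a+a')|\log(a/a')|$ for $a,a'>0$, we get
$$|J|\le\tfrac12L\beta\Delta^2|x-y|\le\tfrac92L\beta b^2\lambda|x-y|.$$

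In both cases, $u_t$ restricted to $G$ is $(4+5\beta b^2\lambda)L$-Lipschitz. By Kirszbraun's theorem [14], a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant. Take $v$ to be this extension. □

### 4.1. Auxiliary lemmas

**Lemma 4.3.** *[Energy and straightness] Let $\tilde p,\tilde q$ be isotropic with $N(\tilde p)N(\tilde q)\ge\eta>0$. Every flow of their independent coupling satisfies*
$$\mathcal E\le\Big(1+\frac{2\pi(1-\eta)}{\eta^2}\Big)\mathrm{Straightness}.$$

*Proof.* Let $\sigma_t^2=t^2+(1-t)^2$. Then $\int_0^1\sigma_t^{-2}dt=\pi/2$ and $\dot\sigma_t^2=2-\sigma_t^{-2}$.

We first bound $\mathcal E$ from above. Let $Q_t=Y-\xi-\tilde u_t(\tilde Z_t)$. The map $(\xi,Y)\mapsto(\tilde Z_t,Q_t)$ is a linear map of determinant one followed by a shear, so it preserves joint entropy. Since $\mathbb E|\tilde Z_t|^2=d\sigma_t^2$, the Gaussian maximum-entropy bound gives
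$$h(\tilde p)+h(\tilde q)\le\frac d2\log(2\pi e\sigma_t^2)+\frac d2\log\frac{2\pi e\,\mathbb E|Q_t|^2}{d}.$$
Thus $\mathbb E|Q_t|^2\ge d\eta/\sigma_t^2$. By orthogonality, $\mathbb E|\tilde u_t(\tilde Z_t)|^2=2d-\mathbb E|Q_t|^2$, and so
$$\mathcal E/d\le2-\pi\eta/2.\tag{4.8}$$

For a lower bound, regard $t\mapsto X_t$ as an absolutely continuous curve in the Hilbert space of square-integrable random vectors. Write $X_t=\sqrt d\,\sigma_te_t$ with $\|e_t\|_{L^2}=1$. Let $\theta\in[0,\pi]$ be the angle between $e_0$ and $e_1$. The curve $e_t$ has length at least $\theta$, and $\dot e_t\perp e_t$. By Cauchy–Schwarz,
$$\frac{\mathcal E}{d}=\int_0^1\big(\dot\sigma_t^2+\sigma_t^2\|\dot e_t\|_{L^2}^2\big)dt\ge2-\frac\pi2+\frac{2\theta^2}{\pi}.\tag{4.9}$$
Comparing (4.8) and (4.9) gives $\theta\le\theta_\eta:=\frac\pi2\sqrt{1-\eta}$. Consequently,
$$\mathcal E-\mathrm{Straightness}=2d(1-\cos\theta)\le\frac{d\pi^2(1-\eta)}4.\tag{4.10}$$

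By (4.9), we also have $\mathrm{Straightness}/d\ge f(\theta)$, where $f(\theta)=2\cos\theta+2\theta^2/\pi-\pi/2$. This function is nonincreasing on $[0,\pi/2]$, because $\sin\theta\ge2\theta/\pi$ there. Euler's product for the cosine gives
$$\cos\theta_\eta=\prod_{j\text{ odd}}\Big(1-\frac{1-\eta}{j^2}\Big)=\frac{\pi\eta}4\prod_{j\ge3\text{ odd}}\Big(1+\frac\eta{j^2-1}\Big)\ge\frac{\pi\eta}4\Big(1+\frac\eta4\Big).$$
Here we used $\prod(1-j^{-2})=\pi/4$ and $\sum(j^2-1)^{-1}=1/4$, both over odd $j\ge3$. Hence
$$\mathrm{Straightness}/d\ge f(\theta_\eta)=2\cos\theta_\eta-\frac{\pi\eta}2\ge\frac{\pi\eta^2}8 .$$
Combining this with (4.10) proves the lemma. □

**Lemma 4.4.** *[Examples]*

1. *Uniform laws on convex bodies $\Omega_k\subset B(0,R)$ are $M$-homogeneous with $M=\operatorname{vol}B(0,2R)/\min_k\operatorname{vol}\Omega_k$. For the isotropic ball, $R=\sqrt{d+2}$ and $M=2^d$. For the isotropic cube, $R=\sqrt{3d}$ and $M\le(2\pi e)^{d/2}$.*
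2. *$N(\tilde p_\alpha)\ge1-2/(\alpha-d)$.*

*Proof.* For 1), let $y\in\Omega_k$ and $\gamma=\min\{1,\delta/(2R)\}$. By convexity,
$$y+\gamma(\Omega_k-y)\subset\Omega_k\cap B(y,\delta),$$
so $\tilde q_k(B(y,\delta))\ge\gamma^d$. On the other hand,
$$\tilde q_j(B(z,\lambda\delta))\le\min\big\{1,M(\lambda\delta/(2R))^d\big\}\le M\lambda^d\gamma^d.$$
This proves (3.1). The value of $M$ for the ball is immediate. The cube has volume $12^{d/2}$, and $\operatorname{vol}B(0,1)\le(2\pi e/d)^{d/2}$, which gives the stated bound.

For 2), write $\xi=rG/\sqrt Q$. Here $G$ is standard Gaussian and $Q$ is an independent chi-squared variable with $\alpha-d$ degrees of freedom. Conditioning reduces entropy, so by Jensen's inequality,
$$h(\xi)\ge h(G)+\frac d2\,\mathbb E\log\frac{r^2}{Q}\ge h(G)+\frac d2\log\frac{\alpha-d-2}{\alpha-d}.\qquad\square$$

## 5. Further Comparison with Similar Works

**The condition number in (2.3).** The proof in [1] treats $\|AJA^{-1}\|$ and $\|J\|$ as equal, which can fail when $A$ is not scalar. Here is an example.

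For two independent uniform variables on $[-1,1]$ and $t=1/4$, the velocity is $-4z/3$ on $|z|\le1/2$. It is $4(z-\operatorname{sign}z)/3$ on the rest of the interval. Now let $\tilde p=\tilde q$ be uniform on an isotropic square rotated by $45^\circ$. Then $\mathrm{Lip}(\tilde u_{1/4})=4/3$, and on an open set the Jacobian equals
$$J=\frac43\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
With $A_k=\operatorname{diag}(\chi,1)$ and $\chi>1$, we have $\|A_kJA_k^{-1}\|=4\chi/3$, however far apart the modes are. Thus (2.3) should carry the factor $\max_k\|A_k\|\|A_k^{-1}\|$, with which the proof in [1] goes through. Inequalities (2.1) and (2.2) are unaffected.

**Student-t sources.** We owe to [10] the idea of using a Student source to obtain a Lipschitz velocity. That work uses one source component and the independent coupling, and its constant depends on the target.

Such dependence is unavoidable in that setting. If $\mathrm{Lip}(u_t)\le L$ on $[0,1/2]$, Grönwall's inequality gives
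$$\tfrac14\operatorname{tr}\operatorname{Cov}Z_1\le\operatorname{tr}\operatorname{Cov}Z_{1/2}\le e^{L}\operatorname{tr}\operatorname{Cov}Z_0,$$
so $L\to\infty$ as the modes move apart. By Theorem 3.2, mode coupling with Gaussian components also gives no uniform bound. Theorem 3.1 obtains one by combining heavy tails with mode coupling.

**Origins of the techniques.** Covariance formulas for the Jacobian are standard; see [11] for non-Gaussian sources. The weights $\ell^{-\alpha}$ resemble Shepard's inverse-distance weights [15]. Losses proportional to the dimension, or logarithmic in the number of points, are familiar from Lipschitz extension by partitions of unity [16, 17]. The use of entropy to control displacement in Lemma 4.3 is in the spirit of Otto and Villani [18].

Theorem 3.5 is related to Li, Cai and Wei [19], who obtain logarithmic dependence on the number of Gaussian components by working on a typical set. Two-point arguments on a set of high probability also appear in [11].

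## 6. Limitations

All results concern the exact velocity field, and we make no claim about training error or empirical performance. On separated supports, the constants of [1], corrected as in Section 5, are smaller than ours.

Optimality is proved for the balanced, identity-covariance families of Corollary 3.4, with the source shape chosen independently of the centres. A shape adapted to a particular configuration may do better. We do not claim that the dependence on $\chi$ and $R$, or the power $(1-t)^{-3}$ in Part 1 of Theorem 3.1, is optimal. Note that $\chi$ also measures differences of scale between modes.

The straightness bound gives no information for modes without a density, and we do not know its best constant when $\eta<1$.
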